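# HITTING PROBABILITIES OF RANDOMLY SWITCHED CONTROLS NEAR A TIME-OPTIMAL BANG-BANG EXTREMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely a randomly switched control is to perform a time-optimal transfer. The reference extremal is normal, has $s\ge1$ regular switchings along edges of a polytope, and satisfies the second order sufficient Condition $\mathcal B$ of Maurer and Osmolovskii with a critical subspace of dimension $d$. The control is replaced by a Markov chain on the vertices with positive rates. The probability of staying near the extremal and reaching the $\varepsilon$-ball around the target by the optimal time is asymptotic to a multiple of $\varepsilon^{s-d/2}$. On the scale $\varepsilon$ we prove polynomial large deviation bounds with an integer rate function, whose domain is given by the maximum of the second variations over all multipliers. If the multiplier is unique, the occupation density behaves at the front like the power $d/2$ of the depth, divided by the square root of the determinant of the second variation, and the corresponding upper bound is equivalent to Condition $\mathcal B$. In the same case, for rates of order $(\varepsilon\log(1/\varepsilon))^{-1/2}$, the power becomes a Bessel function of order $d/2$.

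**Key words.** bang-bang control, second order sufficient conditions, random switching, hitting probabilities, Q-transformation

**AMS subject classifications.** 49K15, 49K30, 60J25, 60F10

## 1. Introduction

Second order sufficient conditions for bang-bang controls are due to Milyutin and Osmolovskii [11], Sarychev [15], and Agrachev, Stefani, and Zezza [1]. For time-optimal problems, Maurer and Osmolovskii [10] use Condition $\mathcal B$. It requires that the maximum of a quadratic form $\Omega$ over the set $M_0$ of multipliers be positive on a finite-dimensional critical subspace $\mathcal K$. They describe $\mathcal K$ explicitly and convert $\Omega$ to perfect squares by a linear matrix equation; cf. also Osmolovskii and Lempio [13]. Their tests use only signs. What, then, do the dimension of $\mathcal K$, the determinant of $\Omega$, and the coefficients of the squares measure? We show that they determine the probability that a control switching at random performs the optimal transfer.

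Randomly switched systems have a large literature. Supports and absolute continuity are treated in [2, 6]. Singularities of invariant densities are known in dimension one [4] and for a planar linear system [3], and equations for the iterated integrals of a telegraph signal are derived in [12]. The closest work is Lawley [9], who computes the law of the passage time near its least possible value for four specific processes, among them run-and-tumble motions. The forward equation of a switched system is hyperbolic with multiple characteristics. Singularities of such equations follow broken bicharacteristics; see Kamotski and Ruzhansky [8] and the work of Rozenblum discussed there. To our knowledge, the law at the front has not been determined for a general nonlinear system, nor related to second order optimality conditions.

We prove two theorems for normal extremals with regular switchings along edges. Theorem 4.2 gives the hitting probabilities under Condition $\mathcal B$ for arbitrary $M_0$, and thus covers corners of the reachable set. Theorem 5.1 concerns a unique multiplier. It gives pointwise asymptotics of the occupation density, also for growing switching rates, and a probabilistic characterization of Condition $\mathcal B$. Three known results served as models: the heat kernel asymptotics off the cut locus [5], the exponents given by numbers of jumps in [14], and the Bessel kernel of the telegraph process [7].

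Paths with exactly $s$ jumps can be handled by Laplace's method. The difficulty lies in the other paths, since arbitrarily many extra jumps may accumulate at the switching points. Our two tools are a vector-valued second order expansion and volume-preserving coordinates on the space of paths. Section 2 states the problem, and section 3 develops these tools. Sections 4 and 5 contain the theorems, and section 6 gives examples.

## 2. Randomly switched time-optimal control problems

### 2.1. Statement of the problem, multipliers

We consider the problem of minimizing $T$ subject to

$$\dot x=f(t,x,u)=f_0(t,x)+B(t,x)u,\quad x(0)=x_0,\quad x(T)=x_1,\quad u\in U. \tag{2.1}$$

Here $x\in\mathbb R^n$, the functions $f_0,B$ are $C^2$ on an open set, and $U$ is a compact convex polytope with vertex set $V$. Fix an admissible pair $(x^0,u^0)$ on $[0,T]$. The control $u^0$ takes the values $v_0,\dots,v_s\in V$ and switches at $0<t_1<\dots<t_s<T$, where $s\ge1$. The jump of a function at $t_k$ is written $[\,\cdot\,]^k$.

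Let $\Phi(t)$ be the transition matrix from $t$ to $T$ of $\dot y=f_x(t,x^0,u^0)y$. A row vector $p$ defines the adjoint function $\psi=p\Phi$, the Hamiltonian $H=\psi f$, and the switching function $\sigma=\psi B$. Put

$$Y(t,v)=\Phi(t)B(t,x^0(t))(v-u^0(t)),\qquad e_0=-\dot x^0(T).$$

The Pontryagin multipliers form the cone

$$M=\{p:\ pY(t,v)\ge0\ \ \forall\,t,\ \forall\,v\in V,\quad pe_0\ge0\},$$

and $pe_0$ is the multiplier of the cost. Let $M_0=\{p\in M:|p|=1\}$.

Set $Y_k(t)=\Phi(t)B(t,x^0(t))[u^0]^k$. This function is $C^1$ across $t_k$. Indeed, with $\beta=B[u^0]^k$, its derivative has the jump $\Phi(\beta_x\beta-\beta_x\beta)=0$. We put

$$y_k=Y_k(t_k),\qquad e_k=-\dot Y_k(t_k),\qquad D^k(p)=pe_k=-\dot\sigma(t_k)[u^0]^k.$$

The following assumption is made throughout.

**(A)** There is $p^*\in M$ with $p^*e_0=1$ and $D^k(p^*)>0$ for all $k$, whose switching function satisfies
$$\operatorname{Arg\,min}_{v\in U}\sigma(t)v=[u^0(t-0),u^0(t+0)]\quad\forall\,t\in[0,T].$$

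At $t=0$ and $t=T$ the segment is understood to be a single vertex. Since multipliers may be added, (A) amounts to conditions (a) and (b) of [10, Theorem 3.3] in the normal case.

### 2.2. Critical subspace, quadratic form

For $\xi\in\mathbb R^s$, let $\bar x$ solve $\dot{\bar x}=f_x\bar x$, $\bar x(0)=0$, $[\bar x]^k=[\dot x^0]^k\xi_k$. Then $\bar x(T)=L\xi:=\sum y_k\xi_k$. Under (A), the critical subspace is $\mathcal K=\ker L$ by [10, Proposition 3.1]. We write

$$d=\dim\mathcal K,\qquad r=n-\operatorname{rank}L=n-s+d,\qquad\gamma=s-d/2.$$

With $\bar x^k_{\rm av}=\frac12(\bar x^{k-}+\bar x^{k+})$, the quadratic form is

$$\Omega(p,\xi)=\sum_{k=1}^s\big(D^k(p)\xi_k^2+2[H_x]^k\bar x^k_{\rm av}\xi_k\big)+\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt.$$

It is linear in $p$. Hence there are quadratic maps $F,R:\mathbb R^s\to\mathbb R^n$ with

$$pF(\xi)=\tfrac12\Omega(p,\xi)\quad\forall\,p,\qquad F(\xi)=\tfrac12\sum e_k\xi_k^2+R(\xi).$$

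*Condition $\mathcal B$* consists of (A) and

$$\max_{p\in M_0}\Omega(p,\xi)>0\quad\forall\,\xi\in\mathcal K\setminus\{0\}. \tag{2.2}$$

### 2.3. Random controls

Let $u$ be a Markov chain on $V$ with jump rates $\lambda q(v,v')$, where $\lambda\ge1$ and $q(v,v')>0$ for $v\ne v'$. Its initial law $\pi_0$ satisfies $\pi_0(v_0)>0$. Put $q(v)=\sum_{v'\ne v}q(v,v')$. On $[0,t]$, the jump times of a path with a prescribed sequence of values have the density

$$\pi_0(u(0))\cdot(\text{product of the rates of its jumps})\cdot\exp\Big(-\lambda\int_0^tq(u)\,d\tau\Big). \tag{2.3}$$

The value of (2.3) for $u=u^0$ and $t=T$ is denoted by $W_\lambda$.

Let $x_u$ be the trajectory from $x_0$, and fix a small $\delta>0$. We call a time $t\in[T-\delta,T]$ *observed* if $|x_u-x^0|\le\delta$ on $[0,t]$. Our objects are the hitting probability and the occupation measure,

$$P_\varepsilon(E)=\mathbb P\big(x_u(t)\in x_1+\varepsilon E\text{ for some observed }t\big),\qquad G(E)=\mathbb E\int_{t\text{ observed}}1_E(x_u(t))\,dt.$$

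*Remark.* Suppose that all trajectories stay in a compact subset of the domain, and that $x_1$ can be reached by time $T$ only along $x^0$ and only at time $T$. By compactness of the set of trajectories, every sufficiently close approach to $x_1$ then occurs at an observed time. In this case our results describe the process without localization.

## 3. Controls near the extremal

Positive constants $c,C$ may change from line to line. They do not depend on $\varepsilon$, $\lambda$, or the number of jumps.

### 3.1. Needle directions

The midpoints of the intervals $[t_k,t_{k+1}]$ divide $[0,T]$ into closed *zones* $J_1,\dots,J_s$ with $t_k\in J_k$. For $t\in J_k$ we define a weight $w$ and a vector $N$ as follows.

- If $v\in\{v_{k-1},v_k\}$, then $w(t,v)=|t-t_k|\,1_{v\ne u^0(t)}$ and $N(t,v)=(Y_k(t)-y_k)/(t_k-t)$, with $N(t_k,v)=e_k$.
- For the other vertices, $w(t,v)=1$ and $N(t,v)=Y(t,v)+y_k1_{t>t_k}$.

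In both cases $N(\cdot,v)$ extends continuously to $J_k$, and

$$Y(t,v)=y_k(1_{v=v_k}-1_{t>t_k})+w(t,v)N(t,v). \tag{3.1}$$

Let $\mathcal N$ be the compact set of all values of $N$. For $p\in M$, the function $pY_k$ is nonnegative to the left of $t_k$ and nonpositive to the right, so $py_k=0$. Thus (3.1) and (A) give

$$M=\{p:\ pL=0,\ pe_0\ge0,\ p\ge0\text{ on }\mathcal N\},\qquad p^*\ge c>0\text{ on }\mathcal N. \tag{3.2}$$

In particular, $M$ has dimension $r$, and $M_0$ is a singleton exactly when $r=1$.

For a $V$-valued control $u$, put

$$\Delta=\int_0^Tw(\tau,u)\,d\tau,\qquad Z=\int_0^Tw(\tau,u)N(\tau,u)\,d\tau,\qquad m_k=\int_{J_k}(1_{u=v_k}-1_{\tau>t_k})\,d\tau.$$

Then $\int Y(\tau,u)\,d\tau=Lm+Z$, $|Z|\le C\Delta$, and $|m|+\|u-u^0\|_1\le C\sqrt\Delta$. A control given only on $[0,t]$ is continued by $u^0$ when these quantities are computed.

### 3.2. Expansion and growth

The next two lemmas are versions of the estimates behind the sufficiency theorems in [11, 15]. We prove them in the form that we need.

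**Lemma 3.1.** *Let $u$ be given on $[0,t]$, $t\le T$. As $\Delta+T-t\to0$,*

$$x_u(t)-x_1=Lm+Z+R(m)+(T-t)e_0+o(\Delta+T-t), \tag{3.3}$$

$$p(x_u(t)-x_1)\ge\tfrac12\Omega(p,m)-o(\Delta+T-t)\quad\forall\,p\in M_0. \tag{3.4}$$

*Proof.* Since $x_u(t)=x_u(T)+(T-t)e_0+o(T-t)$, it suffices to take $t=T$. We have $\delta x:=x_u-x^0=O(\sqrt\Delta)$. For any $p$, integration of $d(\psi\,\delta x)/d\tau$ gives

$$\begin{aligned}p\,\delta x(T)=p(Lm+Z)&+\int\big(H_x(\tau,x^0,u,\psi)-H_x(\tau,x^0,u^0,\psi)\big)\delta x\,d\tau\\&+\tfrac12\int\langle H_{xx}\delta x,\delta x\rangle\,d\tau+o(\Delta).\end{aligned}$$

Let $I_k=\{|\tau-t_k|\le\Delta^{1/4}\}$. Outside a set of measure $O(\Delta^{3/4})$, we have $u\in\{v_{k-1},v_k\}$ on $I_k$ and $u=u^0$ off $\bigcup I_k$. Let $\mu_k$ be the primitive of $1_{u=v_k}-1_{\tau>t_k}$ that vanishes at the left end of $I_k$. At the right end it equals $m_k+o(\sqrt\Delta)$.

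Let $\bar x$ correspond to $\xi=m$. By variation of constants, up to $o(\sqrt\Delta)$,

$$\delta x=\bar x\ \text{ off }\textstyle\bigcup I_k,\qquad\delta x=\bar x^{k-}+[\dot x^0]^k\mu_k\ \text{ on }I_k.$$

Therefore, up to $o(\Delta)$, the first integral equals

$$\sum_k\int_{I_k}[H_x]^k\big(\bar x^{k-}+[\dot x^0]^k\mu_k\big)\dot\mu_k\,d\tau=\sum_k[H_x]^k\bar x^k_{\rm av}m_k+o(\Delta).$$

In the second integral we may replace $\delta x$ by $\bar x$. This proves (3.3).

A set of measure $a$ on one side of $t_k$ carries weight at least $a^2/2$. Since $p\ge0$ on $\mathcal N$ and $N(t_k,v_k)=e_k$, we obtain $pZ\ge\frac12\sum D^k(p)m_k^2-o(\Delta)$ for $p\in M_0$. This gives (3.4). ∎

We shall often use the following consequence. If $\Delta+T-t$ and $x_u(t)-x_1$ are $O(\varepsilon)$, then $m=O(\sqrt\varepsilon)$ and $Lm=O(\varepsilon)$. In particular, the limit points of $m/\sqrt\varepsilon$ lie in $\mathcal K$.

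**Lemma 3.2.** *Under Condition $\mathcal B$, if $\delta$ is small, then every observed time $t$ satisfies*

$$\Delta(u|_{[0,t]})+T-t\le C|x_u(t)-x_1|.$$

*Proof.* The first order form of the identity above is $p^*\delta x(T)=p^*Z+O(\|\delta x\|_\infty)$. By (3.2), it gives $\Delta\le C\delta$.

If the lemma fails, there is a sequence with $0<\varepsilon:=\Delta+T-t\to0$ and $x_u(t)-x_1=o(\varepsilon)$. Along a subsequence, $m/\sqrt\varepsilon\to\xi\in\mathcal K$. By (3.4) and (2.2), $\xi=0$. Applying $p^*$ to (3.3) now gives $p^*Z+T-t=o(\varepsilon)$, which contradicts (3.2). ∎

### 3.3. Coordinates on the space of paths

Let $u$ be a step control on $[0,t]$ with $\Delta+T-t$ small. We cut the last zone at $t$ and divide every zone into *pieces* on which $u$ is constant. The list of values, zone by zone, is the *word* of $u$.

In $J_k$, a piece is marked $-$ if its value is $v_{k-1}$ and a later piece of the zone has value $v_k$. It is marked $+$ if its value is $v_k$ and an earlier piece of the zone has value $v_{k-1}$. All other pieces are *stray*.

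The stray pieces have total length at most $C\Delta$. For third vertices this holds because $w=1$. The remaining stray pieces lie in an initial interval of the zone that avoids $v_{k-1}$, or in a final interval that avoids $v_k$. Such intervals have length at most $C\Delta$.

Ignoring the stray pieces, we group consecutive equal marks into *blocks*. In $J_k$ they form the pattern $-(+\,-)^{j_k}+$. Let $\alpha_{ki},\beta_{ki}$ be the total lengths of the two blocks in the $i$th inner pair. Let $\nu$ be the number of stray pieces and $j=\sum j_k$. We call $\nu+j$ the *excess* of $u$.

For a fixed word and fixed $t$, we use the coordinates $(m,\zeta)$, where $\zeta$ consists of

1. the lengths of the stray pieces;
2. the numbers $\alpha_{ki},\beta_{ki}$;
3. the lengths of all pieces but one in each block, where in each zone we omit the first piece of the first block and the last piece of the last block.

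There are at most $\nu$ coordinates of the third kind. The passage from jump times to $(m,\zeta)$ is affine with determinant $\pm1$. Indeed, one first passes to the lengths of all pieces of a zone except the first $-$ piece. One then replaces one length in each inner block by the block total, and the length of the last $+$ piece by $m_k$. Each step is triangular with diagonal entries $\pm1$.

**Lemma 3.3.** *Fix $C_0$, let $\varepsilon$ be small, and put $\ell=\log(1/\varepsilon)$. For each word, consider the controls with $\Delta+T-t\le C_0\varepsilon$. Multiply the supremum of their densities (2.3) by the volume of the set of their coordinates $\zeta$. The sum of these products over all words with given $\nu,j$ is at most*

$$CW_\lambda e^{C\lambda\sqrt\varepsilon}\,(C\lambda^2\varepsilon)^\nu\,\big(C\lambda^2\varepsilon\ell/\sqrt j\big)^j, \tag{3.5}$$

*where the last factor is $1$ for $j=0$.*

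*Proof.* Let $E_1,E_2$ be the $+$ block and the $-$ block of an inner pair in $J_k$. Suppose $t_k\le\inf E_2$, and let $E_1^\pm$ be the parts of $E_1$ after and before $t_k$. The weight of $E_1\cup E_2$ is at least

$$|E_2||E_1^+|+\tfrac12|E_2|^2+\tfrac12|E_1^-|^2\ge|E_1||E_2|.$$

The remaining case $t_k\ge\sup E_1$ is symmetric. Hence $\sum\alpha_{ki}\beta_{ki}\le\Delta$. The volume of the admissible $(\alpha,\beta)$ is therefore at most

$$e^{C_0j}\Big(\int_0^T\!\!\int_0^Te^{-j\alpha\beta/\varepsilon}\,d\alpha\,d\beta\Big)^j\le\Big(\frac{C\varepsilon\log(j/\varepsilon)}{j}\Big)^j\le\Big(\frac{C\varepsilon\ell}{\sqrt j}\Big)^j.$$

The other coordinates contribute at most $(C\varepsilon)^\nu$.

A path has at most $s+2(\nu+j)$ jumps, so there are at most $C^{1+\nu+j}$ words. Finally, $\|u-u^0\|_1\le C\sqrt\varepsilon$ shows that (2.3) is at most $C^{1+\nu+j}\lambda^{2(\nu+j)}W_\lambda e^{C\lambda\sqrt\varepsilon}$. ∎

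## 4. Hitting probabilities for an arbitrary set of multipliers

In this section $\lambda$ is fixed. For $j\ge0$, put

$$S_j=\Big\{L\eta+F(\xi)+a_0e_0+\sum_{i=1}^ja_iN_i:\ \eta\in\mathcal K^\perp,\ \xi\in\mathcal K,\ a_i\ge0,\ N_i\in\mathcal N\Big\}.$$

Let $\kappa(z)=\min\{j:z\in S_j\}$, with $\min\emptyset=\infty$, and $\kappa(E)=\inf_E\kappa$. Thus $\kappa(z)$ counts the needle variations needed to produce $z$ when the switching points may move and arrival may be early.

**Lemma 4.1.** *Consider a sequence of controls on $[0,T]$ with excess at most $j$, and times $t\le T$, such that $\Delta+T-t=O(\varepsilon)$ and $(x_u(t)-x_1)/\varepsilon\to z$ as $\varepsilon\to0$. Then $z\in S_j$.*

*Proof.* We apply (3.3) to the controls cut at $t$. Cutting changes $m$ by $O(\varepsilon)$ and removes part of the integral $Z$. Pass to a subsequence on which the word is constant and the jump times converge. We may also assume that $m/\sqrt\varepsilon\to\xi\in\mathcal K$, and that $Lm/\varepsilon$, $(T-t)/\varepsilon$, and the contribution of each piece to $Z/\varepsilon$ converge.

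Each stray piece shrinks to a point and contributes one element of $\mathbb R_+\mathcal N$.

In $J_k$, choose a closed interval $I$ centered at $t_k$ that contains no limit of jump times other than $t_k$. Its ends carry the marks $-$ and $+$. Hence the mark changes $2i+1$ times in $I$, for some $0\le i\le j_k$.

Outside $I$, the only marked pieces with nonzero weight are those of the $+$ blocks to the left and the $-$ blocks to the right. There are $j_k-i$ such blocks. Each spans an interval of length $O(\varepsilon)$ and contributes one element of $\mathbb R_+\mathcal N$.

Inside $I$, the weight of the marked pieces concentrates at $t_k$. They contribute $\omega e_k$, and $\omega\ge\xi_k^2/2$ as in the proof of (3.4). If $i=0$, the single change of mark occurs at $t_k-m_k+O(\varepsilon)$, so that $\omega=\xi_k^2/2$.

The marked pieces of $J_k$ therefore contribute $\frac12e_k\xi_k^2$ and at most $j_k-i+\min(i,1)\le j_k$ elements of $\mathbb R_+\mathcal N$. The terms $\frac12e_k\xi_k^2$ combine with $R(\xi)$ to give $F(\xi)$. ∎

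For $E\subset\mathbb R^n$, let $\operatorname{Vol}(E)$ be the Lebesgue measure of

$$\{(\xi,\eta)\in\mathcal K\times\mathcal K^\perp:\ L\eta+F(\xi)+ae_0\in E\text{ for some }a\ge0\}.$$

**Theorem 4.2.** *Let Condition $\mathcal B$ hold and let $\delta$ be small. Let $O\subset\mathbb R^n$ be bounded and open, and let $E\subset\mathbb R^n$ be compact.*

(a) *The sets $S_j$ are closed. We have $\kappa(z)<\infty$ if and only if there is $\xi\in\mathcal K$ with*
$$\max_{p\in M_0}\big(\tfrac12\Omega(p,\xi)-pz\big)\le0.$$
*In that case $\kappa(z)\le r-1$.*

(b) *For small $\varepsilon$, with constants depending on the sets,*
$$P_\varepsilon(O)\ge c\,\varepsilon^{\gamma+\kappa(O)},\qquad P_\varepsilon(E)\le C\varepsilon^\gamma\big(\varepsilon\log(1/\varepsilon)\big)^{\kappa(E)}.$$
*A right-hand side is read as $0$ if the value of $\kappa$ is infinite.*

(c) *We have*
$$\liminf_{\varepsilon\to0}\varepsilon^{-\gamma}P_\varepsilon(O)\ge W_\lambda\operatorname{Vol}(O),\qquad\limsup_{\varepsilon\to0}\varepsilon^{-\gamma}P_\varepsilon(E)\le W_\lambda\operatorname{Vol}(E)<\infty.$$
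*For the unit ball $\mathbb B$, $P_\varepsilon(\mathbb B)\sim W_\lambda\operatorname{Vol}(\mathbb B)\,\varepsilon^{s-d/2}$.*

*Proof.* (a) Let $z\in S_j$ range over a bounded set. Applying the multipliers $p\in M_0$ and (2.2) bounds $\xi$. Applying $p^*$ then bounds the $a_i$, and hence $\eta$. So $S_j$ is closed, and $\operatorname{Vol}(E)$ is finite.

The same argument shows that the convex cone $\mathcal C$ generated by $\operatorname{im}L$, $e_0$, and $\mathcal N$ is closed. By (3.2), $\mathcal C=\{z:pz\ge0\ \forall p\in M_0\}$. The criterion follows from $\bigcup S_j=F(\mathcal K)+\mathcal C$.

Given a point of $\mathcal C$, subtract the largest multiple of $e_0$ that leaves it in $\mathcal C$. The result is a boundary point, so some $p\in M_0$ annihilates it. It is then a combination of generators in $\ker p$. Since $\ker p/\operatorname{im}L$ has dimension $r-1$, Carathéodory's theorem gives $\kappa\le r-1$.

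(b) Suppose that a path hits $x_1+\varepsilon E$ at an observed time $t$. By Lemma 3.2, $T-t\le C\varepsilon$. The whole path on $[0,T]$ therefore satisfies $\Delta\le C\varepsilon$, $|m|\le C\sqrt\varepsilon$, and $|Lm|\le C\varepsilon$. These vectors $m$ fill a volume at most $C\varepsilon^{d/2}\varepsilon^{s-d}=C\varepsilon^\gamma$.

If $\kappa(E)=\infty$, then (3.4), part (a), and compactness exclude such paths for small $\varepsilon$. Otherwise, Lemma 4.1 and compactness show that their excess is at least $\kappa(E)$ for small $\varepsilon$. Summing (3.5) over $\nu+j\ge\kappa(E)$ gives the upper bound.

For the lower bound, let $j=\kappa(O)<\infty$ and take a point of $O\cap S_j$. Since $O$ is open, we may assume that $a_i>0$ and $N_i=N(\tau_i,v^i)$. We may also take the $\tau_i$ distinct, interior to the zones, and different from the $t_k$, with $v^i\ne u^0(\tau_i)$.

Insert the value $v^i$ on $[\tau_i,\tau_i+\varepsilon a_i/w(\tau_i,v^i)]$, and move the $s$ original switching points so that $m=\sqrt\varepsilon\,\xi+\varepsilon\eta$. By (3.3),

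$$\frac{x_u(T-\varepsilon a_0)-x_1}{\varepsilon}\to L\eta+F(\xi)+a_0e_0+\sum a_iN(\tau_i,v^i),$$

locally uniformly in the parameters. A fixed small box of parameters $(\xi,\eta,\tau_i,a_i)$ thus consists of hitting paths. Its image in the space of jump times has volume at least $c\varepsilon^{\gamma+j}$, and (2.3) is bounded below on it.

(c) Paths of positive excess contribute $O(\varepsilon^{\gamma+1}\ell)$. Paths of excess zero have exactly the values $v_0,\dots,v_s$. In the variables $m=\sqrt\varepsilon\,\xi+\varepsilon\eta$, their density is $\varepsilon^\gamma(W_\lambda+o(1))$, and

$$\frac{x_u(T-\varepsilon a)-x_1}{\varepsilon}\to L\eta+F(\xi)+ae_0 \tag{4.1}$$

locally uniformly. For hitting paths, $(\xi,\eta,a)$ stays bounded. Fatou's lemma and its reverse give the two inequalities. Finally, $\operatorname{Vol}(c\mathbb B)=c^\gamma\operatorname{Vol}(\mathbb B)$, so the open and the closed ball have the same positive value of $\operatorname{Vol}$. ∎

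## 5. Case of a unique multiplier

Let $r=1$. We write $p=p^*$, $\Omega=\Omega(p,\cdot)$, and $D^k=D^k(p)$. Then $\operatorname{im}L=\ker p$ and $s=n-1+d$.

Let $\det'(L^*L)$ be the product of the nonzero eigenvalues of $L^*L$, and let $\det\Omega|_{\mathcal K}$ be computed in an orthonormal basis. Empty products equal $1$. Under Condition $\mathcal B$, put

$$A=\frac{(2\pi)^{d/2}\,|p|}{\sqrt{\det'(L^*L)\,\det\Omega|_{\mathcal K}}},\qquad\bar q_k=q(v_{k-1},v_k)\,q(v_k,v_{k-1}).$$

### 5.1. The density at the front

**Theorem 5.1.** *Assume (A) and $r=1$, and let $\delta$ be small.*

(a) *For fixed $\lambda$, Condition $\mathcal B$ holds if and only if $G(x_1+\varepsilon\mathbb B)=O(\varepsilon^{n+d/2})$.*

(b) *Under Condition $\mathcal B$, the measure $G$ has a density $g$ near $x_1$ with the following property. Let $\varepsilon\to0$ and $z_\varepsilon\to z$, and let $\lambda=\lambda(\varepsilon)\ge1$ satisfy*
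$$\lambda^2\varepsilon\log(1/\varepsilon)\to\theta\in[0,\infty).$$
*Put $h=pz$ and $\Theta=\theta\sum_k\bar q_k/D^k$. If $h<0$, then $g(x_1+\varepsilon z_\varepsilon)=0$ for small $\varepsilon$. If $h>0$, then*

$$\frac{g(x_1+\varepsilon z_\varepsilon)}{W_\lambda\,\varepsilon^{d/2}}\to A\sum_{j=0}^\infty\frac{\Theta^jh^{j+d/2}}{j!\,\Gamma(j+1+d/2)}. \tag{5.1}$$

For $\Theta>0$ the sum equals $(h/\Theta)^{d/4}I_{d/2}(2\sqrt{\Theta h})$, where $I_{d/2}$ is the modified Bessel function. For fixed rates we have $\Theta=0$, and (5.1) becomes

$$g(x)\sim\frac{AW_\lambda}{\Gamma(1+d/2)}\big(p(x-x_1)\big)^{d/2}\quad\text{as }x\to x_1,\quad p(x-x_1)\ge c|x-x_1|. \tag{5.2}$$

Thus (5.2) remains valid when $\lambda^2\varepsilon\log(1/\varepsilon)\to0$ and fails when this quantity has a finite positive limit.

The proof uses one volume computation.

**Lemma 5.2.** *For fixed $j\ge1$ and $\omega>0$, the set*

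$$\Big\{(\alpha,\beta)\in(0,T)^{2j}:\ \sum_{i\le l}\alpha_i\beta_l\le\varepsilon\omega\Big\}$$

*has volume asymptotic to $(\varepsilon\ell\omega)^j/(j!)^2$. The same is true of its intersection with $(0,1/\ell)^{2j}$.*

*Proof.* Put $\bar\beta_i=\beta_i+\dots+\beta_j$, so that the constraint reads $\sum\alpha_i\bar\beta_i\le\varepsilon\omega$. For given $\beta$, this is a simplex of volume $(\varepsilon\omega)^j/(j!\prod\bar\beta_i)$.

If $\varepsilon\omega\ell<\bar\beta_j<\dots<\bar\beta_1<1/\ell$, the simplex lies in $(0,1/\ell)^j$. The integral of $\prod d\bar\beta_i/\bar\beta_i$ over this region is asymptotic to $\ell^j/j!$. This gives the lower bound for both sets.

Integration over $\varepsilon<\bar\beta_j<\dots<\bar\beta_1<jT$ gives the same asymptotic value. The remaining part, where $\beta_j\le\varepsilon$, has volume $O(\varepsilon(\varepsilon\ell)^{j-1})$, because $\alpha_i\beta_i\le\varepsilon\omega$ for every $i$. ∎

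*Proof of Theorem 5.1.* (a) Under Condition $\mathcal B$, Lemma 3.2 and Theorem 4.2 give

$$G(x_1+\varepsilon\mathbb B)\le C\varepsilon P_\varepsilon(\mathbb B)=O(\varepsilon^{\gamma+1}),\qquad\gamma+1=n+d/2.$$

Conversely, (4.1) uses only (A). Keeping the paths of excess zero and applying Fatou's lemma, we find

$$\liminf_{\varepsilon\to0}\frac{G(x_1+\varepsilon\mathbb B)}{\varepsilon^{n+d/2}}\ge c\int_{\mathbb B}\operatorname{meas}\{\xi\in\mathcal K:\tfrac12\Omega(\xi)<pz\}\,dz.$$

If $\Omega$ is not positive definite on $\mathcal K$, the integrand is infinite whenever $pz>0$.

(b) We proceed in four steps.

*Step 1. A change of variables that is uniform in the number of jumps.* Fix a word and $\zeta$. Let $\mathcal D$ be the set of $(m,t)$ with $|m|<\delta_1$ and $0<T-t<\delta_1$ for which all pieces have positive length. This set is open and convex. Suppose that it contains a point with $\Delta\le\delta_1^2$.

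Changing $m_k$ lengthens the last $+$ piece of $J_k$, shortens the first $-$ piece, and translates everything between them rigidly. Changing $t$ lengthens the last $+$ piece of the last zone. Since $u^0$ has only $s$ jumps, it follows that $\|u-u^0\|_1\le C\delta_1$ throughout $\mathcal D$, with $C$ independent of the word.

Adjoin time to the state, and denote the resulting vector fields and transition matrices by $\tilde f$ and $\tilde\Phi_u$. Lengthening a piece of value $v$ at a time $\tau$ moves the endpoint with velocity $\tilde\Phi_u(\tau)\tilde f(\tau,x_u(\tau),v)$. For the first $-$ piece we evaluate this at its left end, and for the last $+$ piece at its right end. These points lie within $C\delta_1^2$ of the ends of the zone.

Along $u^0$, this velocity is constant on each arc and jumps by $(0,y_k)$ at $t_k$. Trajectories and transition matrices depend continuously on $u$ in $L^1$. Hence, as $\delta_1\to0$,

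$$\frac{\partial x_u(t)}{\partial m_k}=y_k+o(1),\qquad\frac{\partial x_u(t)}{\partial t}=-e_0+o(1),$$

uniformly in the word, in $\zeta$, and on $\mathcal D$.

Write $m=m'+m''$ with $m'\in\mathcal K$ and $m''\in\mathcal K^\perp$. For fixed $m'$, the map $(m'',t)\mapsto x_u(t)$ is defined on a convex set. Its derivative is uniformly close to the isomorphism $(L|_{\mathcal K^\perp},-e_0)$. The map is therefore injective, and its Jacobian has modulus

$$(1+o(1))\sqrt{\det{}'(L^*L)}\,/\,|p|. \tag{5.3}$$

By Lemma 3.2, all observed visits to a small neighborhood of $x_1$ occur in such sets $\mathcal D$. So $G$ has a density $g$ there. The value $g(x)$ is the sum over words of the integral in $(m',\zeta)$ of (2.3) divided by the Jacobian. The integrand is evaluated at the unique solution of $x_u(t)=x$ with $t$ observed, and is zero if there is none.

*Step 2. Reduction to words without stray pieces.* Let $x=x_1+\varepsilon z_\varepsilon$. By Lemma 3.2, only paths with $\Delta+T-t\le C\varepsilon$ contribute. If $h<0$, then (3.4) excludes them for small $\varepsilon$. Assume $h>0$.

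We have $|m'|\le C\sqrt\varepsilon$, so the words with given $\nu,j$ contribute at most $C\varepsilon^{d/2}$ times (3.5). Now $\lambda^2\varepsilon\to0$, while $\lambda^2\varepsilon\ell$ is bounded. Hence the words with $\nu\ge1$ contribute $o(W_\lambda\varepsilon^{d/2})$, and the series over $j$ is dominated by $\sum(C/\sqrt j)^j$. It suffices to pass to the limit for each word with $\nu=0$.

*Step 3. The limit for a fixed word.* Such a word is determined by $(j_1,\dots,j_s)$. Its density (2.3) is

$$(1+o(1))\,W_\lambda\prod_k(\lambda^2\bar q_k)^{j_k}.$$

On $J_k$ we have $w=(t_k-\tau)(1_{u=v_k}-1_{\tau>t_k})$. Moving a $+$ block past a later $-$ block preserves $m_k$ and lowers $\int w$ by the product of their lengths. Sorting all blocks produces a single switching. Therefore

$$\int_{J_k}w\,d\tau=\tfrac12m_k^2+\varepsilon\omega_k,\qquad\omega_k:=\varepsilon^{-1}\sum_{i\le l}\alpha_{ki}\beta_{kl}.$$

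In particular, the $\omega_k$ are bounded on contributing paths. By Lemma 5.2, the image of $(\lambda^2\bar q_k)^{j_k}d\alpha\,d\beta$ under $\omega_k$ converges to the measure on $[0,\infty)$ with distribution function

$$(\theta\bar q_k\omega)^{j_k}/(j_k!)^2.$$

For $j_k=0$ this is the unit mass at $0$. The same lemma allows us to assume that all $\alpha_{ki},\beta_{ki}$ are less than $1/\ell$. All jumps in $J_k$ then lie within $o(1)$ of $t_k$.

With $m=\sqrt\varepsilon\,\xi+\varepsilon\eta$ and $t=T-\varepsilon a$, formula (3.3) gives

$$\frac{x_u(t)-x_1}{\varepsilon}=L\eta+F(\xi)+\sum\omega_ke_k+ae_0+o(1),$$

uniformly for bounded parameters. The limit equation with right-hand side $z$ has a unique solution $(\eta,a)$, and

$$a=h-\tfrac12\Omega(\xi)-\sum D^k\omega_k.$$

If this number is positive, the exact equation has a solution for small $\varepsilon$, by Brouwer's theorem on a ball contained in $\{a>0\}$. If it is negative, there is no solution, since Lemma 3.2 bounds $(\eta,a)$. Both conclusions are uniform when the number is bounded away from zero. The set where it vanishes is null for the limit measure, because $h>0$.

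*Step 4. Summation.* Give $\xi\in\mathcal K$ Lebesgue measure, and give $\omega_k$ the measure with distribution function $\sum_j(\theta\bar q_k\omega)^j/(j!)^2$. By Steps 2 and 3 and (5.3), the limit in (5.1) is $|p|/\sqrt{\det'(L^*L)}$ times the measure of

$$\Big\{\tfrac12\Omega(\xi)+\sum D^k\omega_k<h\Big\}.$$

The image of the product measure under $\frac12\Omega(\xi)+\sum D^k\omega_k$ has the Laplace transform

$$\frac{(2\pi/\chi)^{d/2}}{\sqrt{\det\Omega|_{\mathcal K}}}\prod_k\exp\frac{\theta\bar q_k}{\chi D^k}=\frac{(2\pi)^{d/2}}{\sqrt{\det\Omega|_{\mathcal K}}}\sum_{j\ge0}\frac{\Theta^j}{j!}\,\chi^{-j-d/2}.$$

The measure with transform $\chi^{-a}$ has the distribution function $h^a/\Gamma(a+1)$. This proves (5.1). ∎

### 5.2. Computation of the amplitude by the Q-transformation

For $\chi>0$, solve

$$\dot Q+f_x^*Q+Qf_x+H_{xx}=0,\qquad Q(T)=\chi\,\mathrm{Id},$$

backward in time, with the jump conditions of [10, Proposition 4.7]:

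$$q_{k+}=([\dot x^0]^k)^*Q^{k+}-[\dot\psi]^k,\qquad b_{k+}=D^k+q_{k+}[\dot x^0]^k,\qquad b_{k+}[Q]^k=q_{k+}^*q_{k+}.$$

**Proposition 5.3.** *Let Condition $\mathcal B$ hold and $r=1$. For large $\chi$, all $b_{k+}$ are positive, and*

$$\det{}'(L^*L)\,\det\Omega|_{\mathcal K}=\lim_{\chi\to\infty}\chi^{1-n}\prod_{k=1}^sb_{k+}.$$

*Proof.* For large $\chi$, the form $\Omega(\xi)+\chi|L\xi|^2$ is positive definite on $\mathbb R^s$. We integrate $d\langle Q\bar x,\bar x\rangle/dt$ over $[0,T]$, keep the boundary term at $T$, and use the algebraic identity [10, (4.8)]. The form becomes

$$\sum_k\big(b_{k+}\xi_k^2+2q_{k+}\bar x^{k-}\xi_k+\langle[Q]^k\bar x^{k-},\bar x^{k-}\rangle\big)=\sum_kb_{k+}\big(\xi_k+b_{k+}^{-1}q_{k+}\bar x^{k-}\big)^2.$$

The divisions are justified by backward induction. Take $\xi_1=\dots=\xi_{k-1}=0$ and $\xi_k=1$, and choose the later components so that the later squares vanish. The form then equals $b_{k+}$, which is thus positive.

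Since $\bar x^{k-}$ depends only on $\xi_1,\dots,\xi_{k-1}$, the determinant of the form is $\prod b_{k+}$. In the splitting $\mathcal K\oplus\mathcal K^\perp$, it is also asymptotic to $\chi^{n-1}\det'(L^*L)\det\Omega|_{\mathcal K}$. ∎

## 6. Examples

### 6.1. The Van der Pol, Rayleigh, and reactor problems

We use the numerical data reported in [10, section 5]. In all three problems $r=1$.

| Problem | $n$ | $s$ | $d$ | Order of $P_\varepsilon(\mathbb B)$ | Behavior of $g$ at the front |
|---|---|---|---|---|---|
| Van der Pol | 2 | 1 | 0 | $\varepsilon$ | jump |
| Rayleigh | 2 | 2 | 1 | $\varepsilon^{3/2}$ | square root |
| Nuclear reactor | 3 | 2 | 0 | $\varepsilon^2$ | jump |

In the Rayleigh problem, $\Omega=\rho\,\xi_1^2$ on $\mathcal K$, with $\rho$ defined in [10, (3.15)]. Here $\det'(L^*L)\det\Omega|_{\mathcal K}=|y_2|^2\rho$, and (5.2) becomes

$$g(x)\sim\frac{2\sqrt2\,W_\lambda}{|\det(y_2,\dot x^0(T))|}\sqrt{\frac{p(x-x_1)}{\rho}}.$$

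With $y_2\approx(3.447,\,11.620)$, $\dot x^0(T)=(0,4)$, and $\rho\approx1.46$, the coefficient of $\sqrt{p(x-x_1)}$ is about $0.17\,W_\lambda$.

### 6.2. A corner of the reachable set

The chain of four integrators is used in [10, section 3.2] to illustrate nonunique multipliers. We take $|u|\le1$ and $T=2$, with $u^0=1$ on $[0,1)$ and $u^0=-1$ afterward. The boundary values are chosen so that $x^0(1)=(0,\frac1{18},0,1)$.

The condition $pL=0$ means that $\sigma=\tau P(\tau)$, where $\tau=t-1$ and $P$ is a polynomial of degree at most two. The Hamiltonian is constant, and evaluating it at $t=1$ gives

$$pe_0=P(0)+\tfrac16P''(0)=\tfrac12\int_{-1}^1P\,d\tau.$$

Moreover, $pN=2P(\tau)$. Thus (A) holds with $P\equiv1$, and we have $d=0$, $r=3$, $\gamma=1$.

Identify $\mathbb R^4/\operatorname{im}L$ with the values of a functional on $1,\tau,\tau^2$. Then $e_0=(1,0,\frac13)$, and the needle directions are $(1,\tau,\tau^2)$ with $|\tau|\le1$.

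In the section with first coordinate $1$, the set $S_1$ is the union of the segments from $e_0$ to the parabola. These segments cover the convex hull of the parabola, except for the open triangle with vertices $e_0$ and $(1,\pm1,1)$ and its open upper edge. There $\kappa=2$.

By Theorem 4.2, a small closed ball in the open sector over this triangle is hit with probability $\varepsilon^{3+o(1)}$. A small closed ball elsewhere in the interior of the cone, away from this sector, is hit with probability $\varepsilon^{2+o(1)}$. The unit ball is hit with probability of order $\varepsilon$.

## 7. Conclusion

For normal extremals with regular switchings along edges, each object in Condition $\mathcal B$ has a probabilistic meaning. The dimension of the critical subspace fixes the hitting exponent. The family of forms indexed by $M_0$ fixes the positions that can be reached on the scale $\varepsilon$. For a unique multiplier, the coefficients of the perfect squares give the amplitude at the front, and the numbers $D^k$ govern the transition to faster switching.

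We have not determined the exact power of the logarithm in Theorem 4.2(b). Abnormal extremals, simultaneous switchings, and the regime $\lambda^2\varepsilon\log(1/\varepsilon)\to\infty$ are not covered.
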